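\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\DD}{\overline D}
\newcommand{\Cmin}{\underline C}
\newcommand{\Cmax}{\overline C}
\newcommand{\ind}{\mathbf 1}

\title{When Suspicious Perfection Is Optimal:\\
Top Bonuses, Quarantine, and Rating Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bonus for a perfect rating can make that rating less credible than a nearly perfect one. We ask whether a platform that wants informative ratings should avoid this inversion. We use the manipulation model of Nguyen (2026), with single-crossing costs and a second-highest rating that is above-average news when honest, and compare all equilibria of all nondecreasing reward schedules. Suppose sellers divide into a group with sufficiently low manipulation costs and a group with sufficiently high costs, and the first group exceeds an explicit critical share. Then a bonus paid only at the top is optimal in Blackwell's order. Every optimum displays the inversion, and every equilibrium with ordered credibility is strictly dominated. For any cost distribution and high enough reputational stakes, ordered equilibria are worthless in a decision problem in which a top bonus has positive value. As stakes grow, one top bonus secures a share of the best attainable value in all decision problems at once. This share tends to one if the cost tail is slowly varying, and stays bounded away from zero if the tail has dominated variation. With three ratings, these tail conditions are necessary for any nondecreasing schedule to do the same.
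\end{abstract}

\section{Introduction}
A seller that buys reviews must decide how high a score to buy. That decision determines which scores buyers can still trust, and a platform influences it whenever it attaches a badge or a bonus to a displayed rating. Nguyen (2026) shows that a large bonus for the top rating can make $5.0$ worse news than $4.9$, and that further increases in the bonus destroy information. The same paper constructs an exposure rule under which credibility always rises with the rating, without claiming that the rule is optimal. We ask the prior question: should a platform that cares about information want credibility to rise with the rating?

Consider a market in which some sellers can inflate their ratings almost for free and the others find it too expensive. Without a bonus, the first group goes wherever credibility is highest. It spreads over $4.8$, $4.9$, and $5.0$ until these ratings are about equally credible. Credibility remains ordered, but the upper part of the scale no longer separates good sellers from excellent ones. A bonus at $5.0$ draws the whole group to one rating. The platform sacrifices that rating and recovers the others. We call this outcome \emph{quarantine}. The perfect score looks suspicious because it holds the sellers who would otherwise dilute its neighbors.

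Our results compare quarantine with everything else that nondecreasing rewards can achieve. Other schedules can spread manipulators over several ratings, sort them by their honest records, or induce high-cost sellers to move, and each schedule may have several equilibria. We maintain two assumptions. Sellers with better honest ratings have weakly lower incremental manipulation costs, and an honest second-highest rating indicates above-average quality.

Our main result concerns two sufficiently separated cost groups. If the low-cost group exceeds a critical share, a suitable top bonus has a unique equilibrium, which Blackwell dominates every equilibrium of every nondecreasing schedule (Theorem~\ref{thm:optimal}). Every equally informative equilibrium is inverted at the top. Below the critical share, with suitably separated costs, no reward is needed and no inversion arises (Proposition~\ref{prop:few}). For the honest ratings in Nguyen's numerical example, the critical share is $1/116$.

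A second result allows any cost distribution and lets the return to credibility grow (Theorem~\ref{thm:tails}). We measure an equilibrium by the share of the best attainable information value that it guarantees across all decision problems. This share is eventually zero for every equilibrium with ordered credibility. Under a top bonus it tends to one when the cost tail is slowly varying, and stays bounded away from zero when the tail has dominated variation, as Pareto tails do. With three ratings, and under an explicit condition with more, no nondecreasing schedule offers either guarantee without the corresponding tail condition.

For policy, an inversion need not be a defect. With a low-cost group and the remaining sellers honest, any inversion above an explicit size certifies that the system is strictly more informative than every ordered alternative (Proposition~\ref{prop:certificate}).

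\subsection{Related literature and contribution}
The model, the cleaning of lower ratings by a large bonus, and the garbling that sends lower labels to the top are due to Nguyen (2026). That paper's Blackwell comparison ranks large top bonuses against each other. We compare different schedules and identify the best one.

The mechanism has precedents in communication games that mix honest and strategic senders. Without rewards, a strategic sender spreads over high messages and equalizes the beliefs they induce (Jindapon and Oyarzun, 2013; Glazer, Herrera, and Perry, 2021). Naive receivers can make rational responses nonmonotone in the message (Chen, 2011; Smirnov and Starkov, 2022). The closest work is Knapp (2021), who shows that reducing the share of naive consumers harms sophisticated consumers when some reviews are fake. Naive demand acts as a reward for the displayed number, so the idea that such a reward can help Bayesian buyers is already present there. We add optimality over all nondecreasing rewards and all decision problems, the necessity of inversion, and the characterization through cost tails.

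Another literature studies commitment to the use of manipulable data. Frankel and Kartik (2019) relate information loss to signaling stakes, and Frankel and Kartik (2022) show that a designer should weaken its response to the data. Perez-Richet and Skreta (2022) show that optimal tests can make productive use of falsification. Lam (2027) finds that capping the score minimizes squared error when some agents manipulate for free. The equation for that cap is the one that defines our credibility ceiling in \eqref{eq:ceiling}. In our setting the platform controls rewards while buyers draw their own inferences, and it can improve on the capped outcome by strengthening the incentive at the top.

\subsection{Scope and organization}
We study information, with quality and prices fixed. The platform cannot garble displayed ratings or pay less for a higher rating. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:bounds} bounds what nondecreasing rewards can achieve. Section~\ref{sec:optimal} states the two theorems. Section~\ref{sec:example} gives an example, and Section~\ref{sec:policy} draws policy implications. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:sc} examines single crossing.

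\section{Model}\label{sec:model}
\subsection{Ratings, costs, and equilibrium}
There is a unit mass of sellers, each of high or low quality. Ratings are indexed by $1,\dots,K$, with $K\geq3$. A share $f_a>0$ of sellers has honest rating $a$, and a fraction $x_a$ of them has high quality, where $0<x_1<\dots<x_K<1$. The prior is $\pi=\sum_af_ax_a$.

A seller with honest rating $a$ can display any $k\geq a$ at cost $\kappa C(a,k)$. Here $C(a,a)=0$ and $C(a,k)$ is strictly increasing in $k$. Let $\Cmin$ and $\Cmax$ be the smallest and largest values of $C(a,k)$ over $a<k$. The parameter $\kappa>0$ is independent of quality and the honest rating. Its distribution function $G$ is continuous, with $G(0)=0$ and $0<G<1$ on $(0,\infty)$. Write $S=1-G$.

The gross return from displaying $k$ is
\[
 V_k=r_k+\rho D(\mu_k).
\]
The reward $r_k$ is chosen by the platform, and the \emph{credibility} $\mu_k$ is buyers' probability of high quality. The function $D:[0,1]\to\mathbb R$ is continuous and strictly increasing, and $\rho>0$ measures reputational stakes. Put $\DD=D(1)-D(0)$. In an equilibrium, each seller's displayed rating $Z=Z(a,\kappa)$ maximizes $V_k-\kappa C(a,k)$ over $k\geq a$, and
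\[
 m_k=\Pr(Z=k),\qquad \mu_k=\E[x_a\mid Z=k].
\]
We identify equilibria that differ on a null set of sellers.

We use the following facts from Nguyen (2026, Proposition~A.1, Lemma~1, and Theorem~1).
\begin{enumerate}[label=(F\arabic*)]
\item Every schedule $r$ has an equilibrium. In any equilibrium, a positive mass of sellers with each honest rating keeps that rating.
\item Always $\mu_k\leq x_k$, with equality exactly when $k$ receives no inflow from lower honest ratings. Also $\mu_1=x_1<\mu_k$ for $k\geq2$.
\item If $r$ is constant, credibility is strictly increasing in every equilibrium.
\end{enumerate}

We add two assumptions, maintained except in Appendix~\ref{app:sc}.

\begin{assumption}[Single crossing]\label{ass:sc}
$C(a,l)-C(a,k)\geq C(a',l)-C(a',k)$ whenever $a<a'\leq k<l$.
\end{assumption}

\begin{assumption}[A favorable second-highest rating]\label{ass:good}
$x_{K-1}>\pi$.
\end{assumption}

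Assumption~\ref{ass:sc} says that a better starting point never makes a given step more expensive. Assumption~\ref{ass:good} is Nguyen's sufficient condition for a large top bonus to produce an inversion. Both hold in that paper's numerical example.

\subsection{Comparing rating systems}
Let $\EE$ be the set of all equilibria of all nondecreasing schedules $r_1\leq\dots\leq r_K$. A \emph{top bonus} $\Delta\geq0$ is the schedule $r_k=\Delta\ind\{k=K\}$. An equilibrium is \emph{ordered} if $\mu_1\leq\dots\leq\mu_K$.

A decision problem is a continuous convex function $B$ of the posterior. The value of a rating system $E$ is $I_B(E)=\sum_km_kB(\mu_k)-B(\pi)$. For a buyer who purchases when the posterior exceeds $t\in[0,1]$, this value is
\begin{equation}\label{eq:It}
 I_t(E)=\sum_km_k(\mu_k-t)_+-(\pi-t)_+ .
\end{equation}
For $t\leq\pi$ it equals $\sum_km_k(t-\mu_k)_+$. On $[x_1,x_K]$, each $B$ is an affine function plus a nonnegative mixture of the functions $(\mu-t)_+$. An inequality $I_B(E)\geq eI_B(E')$ therefore holds for all $B$ if it holds for all thresholds $t$. With $e=1$, this is Blackwell dominance (Blackwell, 1953).

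\begin{definition}\label{def:eff}
The \emph{efficiency} $e(E)$ of $E\in\EE$ is the largest $e\in[0,1]$ such that $I_B(E)\geq eI_B(E')$ for every decision problem $B$ and every $E'\in\EE$.
\end{definition}

The competing schedule and its equilibrium may be tailored to $B$. Efficiency one means that $E$ Blackwell dominates all of $\EE$.

\section{What nondecreasing rewards can achieve}\label{sec:bounds}
\subsection{Where low-cost sellers go}
For $\eta\in(0,1)$, put $\omega(\eta)=\min_{0\leq y\leq1-\eta}[D(y+\eta)-D(y)]>0$. A cost level $\kappa_0>0$ is \emph{$\eta$-small} if
\begin{equation}\label{eq:small}
 \kappa_0\Cmax\leq\rho\,\omega(\eta).
\end{equation}
At such a cost, a credibility gain of $\eta$ pays for any manipulation. Given $\kappa_0$, call a seller \emph{cheap} if $\kappa\leq\kappa_0$ and \emph{costly} otherwise. Their shares are $q=G(\kappa_0)$ and $s=1-q$. This section places no further restriction on $G$.

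Define the \emph{credibility ceiling} $\tau\in(\pi,x_K)$ as the unique zero of the strictly decreasing function
\begin{equation}\label{eq:ceiling}
 U(t)=q(\pi-t)+s\sum_af_a(x_a-t)_+ .
\end{equation}
It is the highest average quality of any group that contains all cheap sellers and is otherwise selected by honest rating and cost. Finally, put $\gamma=\pi-\E[x_a\mid a<K]>0$.

\begin{lemma}[The upper block]\label{lem:block}
Let $\kappa_0$ be $\eta$-small, let $E\in\EE$, and put $J=\{k:V_K-V_k\leq\kappa_0\Cmax\}$.
\begin{enumerate}[label=(\roman*)]
\item $J=\{j,\dots,K\}$ for some $j$. Every cheap seller displays a rating in $J$, and $\mu_l\leq\mu_k+\eta$ for all $k<l$ in $J$.
\item $\min_{k\in J}\mu_k\leq\tau$ and $\mu_K\leq\tau+\eta$.
\item For every $k<K$ and every Borel set $X$ of cost parameters,
\[
 \E[(x_a-\pi+\gamma)\ind\{\kappa\in X,\ Z\leq k\}]\leq0 .
\]
In particular $\mu_K>\pi$. If $\eta\leq\gamma/2$, then $\Pr(Z<K)\leq2s/\gamma$.
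\end{enumerate}
\end{lemma}

Cheap sellers occupy a block at the top of the scale. Credibility can fall within this block, because rewards can compensate for the fall. It can barely rise, because cheap sellers would move upward to collect the gain. Part~(ii) gives the price of ordered credibility: if the top is the most credible rating, then no rating has credibility above $\tau+\eta$.

\subsection{Quarantine as a benchmark}
The \emph{quarantine system} $Q(q)$ replaces the honest rating by $K$ with probability $q$ and otherwise leaves it unchanged. Each rating $a<K$ then has mass $sf_a$ and credibility $x_a$. The top has mass and credibility
\[
 n=q+sf_K,\qquad b=\frac{q\pi+sf_Kx_K}{n}>\pi .
\]
Since $U(x_{K-1})=n(b-x_{K-1})$, the three inequalities $b<x_{K-1}$, $\tau<x_{K-1}$, and $q>\bar q$ are equivalent, where
\begin{equation}\label{eq:qbar}
 \bar q=\frac{f_K(x_K-x_{K-1})}{f_K(x_K-x_{K-1})+x_{K-1}-\pi}.
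\end{equation}

Call a threshold $t$ \emph{exceptional} for $E$ if $\mu_k\leq t<\mu_l$ for some $k<l$ in $J$.

\begin{lemma}[Comparison with quarantine]\label{lem:compare}
Let $\kappa_0$ be $\eta$-small and let $E\in\EE$. If $t$ is not exceptional, then $I_t(E)\leq I_t(Q(q))$. If $t$ is exceptional, then
\begin{equation}\label{eq:window}
 \pi-\eta<t<\min\bigl\{x_{K-1},\max\{x_{K-2},\tau\}\bigr\}+\eta,
\end{equation}
and both of the following bounds hold:
\begin{align}
 I_t(E)-I_t(Q(q))&\leq\eta-sf_{K-1}(x_{K-1}-t)_+-n(b-t)_+,\label{eq:slack}\\
 I_t(E)-I_t(Q(q))&\leq\eta\Pr(Z<K).\label{eq:relative}
\end{align}
\end{lemma}

At a threshold that is not exceptional, a buyer accepts either the whole block or only a lower part of it. In the first case the buyer accepts every cheap seller, and quarantine offers a choice at least as good. In the second case the accepted cheap sellers are worse than average, by single crossing, and quarantine would have removed them. Only the small rises in credibility within the block escape this argument. Bound~\eqref{eq:slack} shows that the two highest ratings under quarantine can more than offset them. Bound~\eqref{eq:relative} remains useful when almost everyone is cheap.

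\section{The most informative reward schedule}\label{sec:optimal}
\subsection{Two cost groups}
Suppose that no seller has a cost parameter in $(\kappa_0,\kappa_1]$, so that $G(\kappa_0)=G(\kappa_1)=q$. The distribution within each group is unrestricted. For $q>\bar q$, define
\begin{equation}\label{eq:eta}
 g=x_{K-1}-\max\{x_{K-2},\tau\}>0,\qquad
 \eta_q=\frac{sf_{K-1}}{1+sf_{K-1}}\,g .
\end{equation}

\begin{theorem}[Optimal inversion]\label{thm:optimal}
Suppose $G(\kappa_0)=G(\kappa_1)=q>\bar q$ and $\kappa_0$ is $\eta_q$-small. Let $\Delta$ satisfy
\begin{equation}\label{eq:range}
 \rho[D(x_{K-1})-D(\pi)]+\kappa_0\Cmax\ \leq\ \Delta\ \leq\ \kappa_1\Cmin-\rho\DD .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item The top bonus $\Delta$ has a unique equilibrium, and its rating system is $Q(q)$.
\item This equilibrium Blackwell dominates every $E\in\EE$.
\item Every $E\in\EE$ with $e(E)>0$ satisfies $\mu_{K-1}=x_{K-1}>\mu_K$. In particular, every optimum is inverted at the top.
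\item Every ordered $E\in\EE$ is strictly dominated. On the nonempty interval $\tau+\eta_q\leq t<x_{K-1}$, it has $I_t(E)=0<I_t(Q(q))$.
\end{enumerate}
\end{theorem}

The range \eqref{eq:range} is nonempty when $\kappa_1$ is large enough. Its lower end compensates a cheap seller for giving up the credibility of $K-1$. Its upper end keeps costly sellers honest. Part~(ii) places no bound on competing rewards, so it also covers schedules that make costly sellers move. The same bonus is best for a buyer who only wants to avoid the worst sellers and for one who only wants the best.

The theorem is consistent with the information collapse in Nguyen (2026). A bonus that grows without bound eventually attracts the costly group as well. Theorem~\ref{thm:optimal} shows that, on the way there, the bonus passes through the most informative system available.

The share $\bar q$ is the dividing line.

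\begin{proposition}[Few manipulators]\label{prop:few}
Suppose $G(\kappa_0)=G(\kappa_1)=q<\bar q$, $\kappa_1\Cmin\geq\rho\DD$, and $\kappa_0$ is $\eta$-small for $\eta=n(b-x_{K-1})/(1+n)$. Then the zero schedule has a unique equilibrium. Its rating system is $Q(q)$, it is ordered, and it Blackwell dominates every $E\in\EE$.
\end{proposition}

When cheap sellers are few, the top remains the most credible rating after all of them enter it. They quarantine themselves. When they are more numerous, they must be paid to stay at a less credible rating.

\subsection{General costs and high stakes}
We now drop the gap in the cost distribution, fix all other primitives, and let $\rho$ grow. Consider the top bonus
\begin{equation}\label{eq:bonus}
 \Delta_\rho=\rho\DD\,(1+\Cmax/\Cmin),
\end{equation}
which can be set without knowing $G$ or the honest distribution. Let $e_{\rm top}(\rho)$ be the infimum of efficiency over its equilibria. Let $e^*(\rho)$ be the supremum of efficiency over $\EE$.

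The tail $S$ is \emph{slowly varying} if $S(2z)/S(z)\to1$ as $z\to\infty$. It has \emph{dominated variation} if $\liminf_{z\to\infty}S(2z)/S(z)>0$. Because $S$ is monotone, the factor $2$ can be replaced in either definition by any factor above one (see Bingham, Goldie, and Teugels, 1987).

\begin{theorem}[Efficiency at high stakes]\label{thm:tails}
\begin{enumerate}[label=(\roman*)]
\item For every $G$ and all sufficiently large $\rho$, every $E\in\EE$ with $e(E)>0$ satisfies $\mu_{K-1}=x_{K-1}>\mu_K$. There is also a threshold at which every ordered $E\in\EE$ has zero value and every equilibrium of $\Delta_\rho$ has positive value.
\item If $S$ is slowly varying, then $e_{\rm top}(\rho)\to1$. If $S$ has dominated variation, then $\liminf e_{\rm top}(\rho)>0$.
\item Suppose that
\begin{equation}\label{eq:R}
 \frac{D(x_{K-1})-D(x_1)}{C(1,K-1)}>\frac{D(\pi)-D(x_1)}{C(1,2)},
\end{equation}
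which always holds when $K=3$. Then $e^*(\rho)\to1$ only if $S$ is slowly varying, and $\liminf e^*(\rho)>0$ only if $S$ has dominated variation.
\end{enumerate}
\end{theorem}

Part~(i) holds because high stakes make almost every seller cheap, which pushes the ceiling $\tau$ toward the prior. A buyer who requires clearly above-average quality then gains nothing from an ordered system.

For part~(ii), there are constants $\delta<M$ with the following roles. Sellers with $\kappa\leq\delta\rho$ are cheap under every nondecreasing schedule, and sellers with $\kappa>M\rho$ stay honest under $\Delta_\rho$. The efficiency of the bonus is governed by $S(M\rho)/S(\delta\rho)$. Under slow variation this ratio tends to one, so the two cost groups of Theorem~\ref{thm:optimal} emerge without a gap in $G$. Efficiency is a relative measure: the absolute value of information vanishes under every nondecreasing schedule as $\rho$ grows.

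Part~(iii) identifies the obstacle under thinner tails. Keeping $K-1$ credible raises the return to leaving the lowest rating, so buyers who seek the best sellers and buyers who avoid the worst want different schedules. Under \eqref{eq:R}, either guarantee is available from some nondecreasing schedule if and only if it is available from the top bonus. For exponential costs, bound \eqref{eq:converse} in the proof gives $e^*(\rho)\to0$ under \eqref{eq:R}.

\section{Numerical illustration}\label{sec:example}
We keep the primitives of Nguyen (2026, Section~5) and change only $G$. Ratings run from $4.4$ to $5.0$, $\pi=1/2$, $D(\mu)=\mu$, and $\rho=1$. The three highest honest ratings have shares $0.175$, $0.185$, and $0.12$ and posteriors $5/7$, $30/37$, and $5/6$. The next posterior is $15/29$. Base costs are $C(a,z)=(z-0.05-a)/(5.05-z)$ for $z>a$, so $\Cmin=1/11$ and $\Cmax=11$.

Formula \eqref{eq:qbar} gives $\bar q=1/116$. Let one quarter of sellers have $\kappa\leq0.001$ and the rest have $\kappa>15$. Then $\tau=325/488\simeq0.666$, $g=25/259$, and $\eta_q\simeq0.0118>0.011=\kappa_0\Cmax$. The bonus $\Delta=1/3$ satisfies \eqref{eq:range}, so Theorem~\ref{thm:optimal} applies. These cost bounds are sufficient and are not meant to be tight.

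\begin{table}[ht]
\centering
\caption{Credibility and the value of ratings to a buyer with threshold $0.7$}\label{tab:ex}
\begin{tabular}{lrrrr}
\toprule
System & $\mu(4.8)$ & $\mu(4.9)$ & $\mu(5.0)$ & $I_{0.7}$\\
\midrule
Honest ratings & 0.714 & 0.811 & 0.833 & 0.03900\\
Top bonus $\Delta=1/3$ & 0.714 & 0.811 & 0.588 & 0.01725\\
Any ordered equilibrium in $\EE$ & $<0.68$ & $<0.68$ & $<0.68$ & 0\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:ex} reports the comparison. Under any ordered equilibrium, including one with no reward, the buyer never purchases. Under the bonus, the buyer purchases at $4.8$ and $4.9$, avoids $5.0$, and obtains about $44$ percent of the value of honest ratings. By Theorem~\ref{thm:optimal}(ii), no buyer with any other decision problem is worse informed.

\section{Implications for rating policy}\label{sec:policy}
\subsection{Reading an inversion}
The advantage over ordered systems is not confined to the optimal bonus. Write $\underline f=\min_af_a$.

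\begin{proposition}[Inversion as a certificate]\label{prop:certificate}
Let $\kappa_0$ be $\eta$-small, and let $E\in\EE$ be an equilibrium in which costly sellers keep their honest ratings. If $\mu_k-\mu_l>4\eta/(s\underline f)$ for some $k<l$, then $E$ strictly Blackwell dominates every ordered equilibrium in $\EE$.
\end{proposition}

Costly sellers keep their ratings whenever $G(\kappa_1)=q$ and $r_K-r_1\leq\kappa_1\Cmin-\rho\DD$. In that range, a platform that observes a large enough inversion and removes it, by any nondecreasing schedule, makes its ratings strictly less informative. An evaluation should therefore ask whether a reward brings new sellers into manipulation or only relocates those who already manipulate.

\subsection{Allocating a fixed exposure budget}
Nguyen's credibility-linked rule pays $NA(\mu_k)/\sum_lm_lA(\mu_l)$ at rating $k$, where $N$ is the budget and $A$ is positive, continuous, and nondecreasing. Every equilibrium of this rule has strictly increasing credibility (Nguyen, 2026, Proposition~1).

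\begin{corollary}[Exposure]\label{cor:exposure}
Under the hypotheses of Theorem~\ref{thm:optimal}, let $N\geq n\Delta$. The schedule $r_k=N-n\Delta+\Delta\ind\{k=K\}$ is nonnegative and spends exactly $N$. Its equilibrium strictly Blackwell dominates every equilibrium of every credibility-linked rule.
\end{corollary}

\subsection{Limits of the mechanism}
The restriction to nondecreasing rewards matters. A platform able to set $r_k=-\rho D(x_k)$ could support honest ratings by cancelling the entire return to reputation. Single crossing also matters for Theorem~\ref{thm:optimal}(ii), as Appendix~\ref{app:sc} shows. Buyers must understand the inversion, since one who takes the stars at face value is sent toward the quarantined sellers. Finally, we do not characterize the best schedule for a general cost distribution at fixed stakes, and the converse in Theorem~\ref{thm:tails} is proved only under \eqref{eq:R}.

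\section{Conclusion}
A platform that cannot penalize high ratings cannot keep low-cost manipulators away from the upper part of its scale. It can influence how many ratings they dilute. Under our two assumptions, with well-separated cost groups and enough manipulators, the most informative policy pays them to gather at the top, and suspicious perfection is a necessary feature of that policy. At high stakes, the same kind of bonus is asymptotically optimal whenever the cost tail is slowly varying.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}
For a set $A$ of ratings, write
\[
 v_t(A)=\sum_{k\in A}m_k(\mu_k-t)=\E[(x_a-t)\ind\{Z\in A\}].
\]
Put $A_t=\{k:\mu_k>t\}$ and $W_t(E)=v_t(A_t)=\max_Av_t(A)$. By \eqref{eq:It}, differences in $I_t$ equal differences in $W_t$. For quarantine,
\begin{equation}\label{eq:WQ}
 W_t(Q(q))=s\sum_{a<K}f_a(x_a-t)_++n(b-t)_+ .
\end{equation}

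\subsection*{Proof of Lemma~\ref{lem:block}}
We first show that gross returns rise with the rating, which gives the block. We then bound its average quality and use single crossing to order sellers' choices.

\paragraph{Part (i).}
The following dominance argument is that of Nguyen (2026, Theorem~1). If $V_k\leq V_{k-1}$, every seller with $a<k$ strictly prefers $k-1$ to $k$. By (F2), $\mu_k=x_k>x_{k-1}\geq\mu_{k-1}$. Since $r_k\geq r_{k-1}$, this gives $V_k>V_{k-1}$, a contradiction. Thus $V$ is strictly increasing and $J=\{j,\dots,K\}$.

A cheap seller who chooses $k$ weakly prefers it to $K$, so $V_K-V_k\leq\kappa[C(a,K)-C(a,k)]\leq\kappa_0\Cmax$. For $k<l$ in $J$,
\[
 \rho[D(\mu_l)-D(\mu_k)]\leq V_l-V_k\leq V_K-V_k\leq\kappa_0\Cmax\leq\rho\,\omega(\eta).
\]
As $D$ is strictly increasing, $\mu_l\leq\mu_k+\eta$.

\paragraph{Part (ii).}
If $A\supseteq J$, all cheap sellers display a rating in $A$. By independence of $\kappa$ and $a$, they contribute $q(\pi-t)$ to $v_t(A)$. Costly sellers contribute at most $s\sum_af_a(x_a-t)_+$. Hence
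\begin{equation}\label{eq:Ubound}
 v_t(A)\leq U(t)\qquad\text{whenever }A\supseteq J .
\end{equation}
In particular $v_\tau(J)\leq0$, so some $k\in J$ has $\mu_k\leq\tau$. Part~(i) gives $\mu_K\leq\tau+\eta$.

\paragraph{Part (iii).}
Suppose that, at the same $\kappa$, origins $a<a'$ choose $l$ and $k$ respectively, with $k<l$. Both ratings are feasible for both origins, and
\[
 V_l-V_k\geq\kappa[C(a,l)-C(a,k)]\geq\kappa[C(a',l)-C(a',k)]\geq V_l-V_k .
\]
Equality throughout determines $\kappa$. Outside a finite set of cost parameters, $Z(a,\kappa)$ is therefore nondecreasing in $a$.

For $k<K$, the probability $p_a=\Pr(\kappa\in X,\ Z(a,\kappa)\leq k)$ is then nonincreasing in $a$, and $p_K=0$. The numbers $x_a-\pi+\gamma$ increase in $a$ and satisfy $\sum_{a<K}f_a(x_a-\pi+\gamma)=0$. Chebyshev's sum inequality gives $\sum_{a<K}f_ap_a(x_a-\pi+\gamma)\leq0$, as claimed.

Taking $k=K-1$ and $X=(0,\infty)$, and using (F1),
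\[
 m_K(\mu_K-\pi)=\sum_{k<K}m_k(\pi-\mu_k)\geq\gamma\Pr(Z<K)>0 .
\]
Ratings outside $J$ have total mass at most $s$. Ratings in $J$ have $\pi-\mu_k<\mu_K-\mu_k\leq\eta$. The middle sum is thus at most $s+\eta\Pr(Z<K)$. For $\eta\leq\gamma/2$ this yields $\Pr(Z<K)\leq2s/\gamma$.

\subsection*{Proof of Lemma~\ref{lem:compare}}
We bound the value of two kinds of acceptance set, and then measure how far $A_t$ can be from one of them.

If $A\supseteq J$, it contains the choices of all cheap sellers and of all sellers with $a=K$. Therefore
\begin{equation}\label{eq:B1}
 v_t(A)\leq s\sum_{a<K}f_a(x_a-t)_++n(b-t)\leq W_t(Q(q)).
\end{equation}
When $A_t\supseteq J$, the threshold is not exceptional and \eqref{eq:B1} proves the claim.

Otherwise, let $k$ be the smallest element of $J\setminus A_t$ and put $A'=A_t\cap\{1,\dots,k-1\}$. A cheap seller displays a rating in $A'$ exactly when $Z<k$. By Lemma~\ref{lem:block}(iii), such sellers have average quality at most $\pi$. A costly seller displaying a rating in $A'$ has $a<k$. Hence
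\begin{equation}\label{eq:B2}
 v_t(A')\leq s\sum_{a<k}f_a(x_a-t)_++(\pi-t)\Pr(\kappa\leq\kappa_0,\ Z<k).
\end{equation}
If $K\notin A_t$, then $t\geq\mu_K>\pi$, and \eqref{eq:B2} gives
\begin{equation}\label{eq:B3}
 v_t(A')\leq W_t(Q(q)).
\end{equation}
If $t$ is not exceptional, then $A_t=A'$ and $K\notin A_t$, so the first claim follows.

Now let $t$ be exceptional. Then $k<K$ and $\mu_l>t$ for some $l>k$. We have $t\geq\mu_k\geq\mu_K-\eta>\pi-\eta$ and $t<\mu_l\leq\mu_k+\eta\leq x_k+\eta\leq x_{K-1}+\eta$. If $l<K$, then $k\leq K-2$ and $t<x_{K-2}+\eta$. If $l=K$, then $t<\mu_K\leq\tau+\eta$. This proves \eqref{eq:window}.

Every rating above $k$ has credibility at most $\mu_k+\eta\leq t+\eta$. Combining this with \eqref{eq:B2} and $\pi-t<\eta$,
\[
 W_t(E)\leq v_t(A')+\eta\Pr(Z>k)\leq s\sum_{a<K-1}f_a(x_a-t)_++\eta .
\]
Subtracting \eqref{eq:WQ} gives \eqref{eq:slack}.

For \eqref{eq:relative}, suppose first that $K\notin A_t$. Then $W_t(E)\leq v_t(A')+\eta\Pr(k<Z<K)$, and \eqref{eq:B3} applies. If $K\in A_t$, every rating in $J\setminus A_t$ lies below $K$ and has credibility at least $\mu_K-\eta>t-\eta$. Thus $W_t(E)\leq v_t(A_t\cup J)+\eta\Pr(Z<K)$, and \eqref{eq:B1} applies.

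\subsection*{Proof of Theorem~\ref{thm:optimal}}
The bonus range determines behavior, and Lemma~\ref{lem:compare} supplies optimality. Write $\eta=\eta_q$.

\paragraph{Part (i).}
An equilibrium exists by (F1). In any equilibrium, $\mu_K>\pi$, and $\mu_k\leq x_{K-1}$ for $k<K$. Hence
\[
 V_K-V_k>\Delta-\rho[D(x_{K-1})-D(\pi)]\geq\kappa_0\Cmax .
\]
Thus $J=\{K\}$ and all cheap sellers display $K$. Almost every costly seller has $\kappa>\kappa_1$. For such a seller, any move costs more than $\kappa_1\Cmin\geq\Delta+\rho\DD$, which bounds its gain. Costly sellers therefore stay, and the system is $Q(q)$.

\paragraph{Part (ii).}
By Lemma~\ref{lem:compare}, it suffices to consider exceptional $t$. By \eqref{eq:window}, $x_{K-1}-t>g-\eta$. Definition \eqref{eq:eta} gives $sf_{K-1}(g-\eta)=\eta$, so the right side of \eqref{eq:slack} is negative.

\paragraph{Parts (iii) and (iv).}
Since $\eta<g$, we have $\tau+\eta<x_{K-1}$. For $\tau+\eta\leq t<x_{K-1}$,
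\[
 I_t(Q(q))\geq sf_{K-1}(x_{K-1}-t)>0 .
\]
If $e(E)>0$, then $I_t(E)>0$ at all these thresholds. As they exceed $\pi$, some rating has credibility at least $x_{K-1}$. It is not $K$, because $\mu_K\leq\tau+\eta$. By (F2), it must be $K-1$, and $\mu_{K-1}=x_{K-1}>\mu_K$. In an ordered equilibrium, all posteriors are at most $\mu_K\leq\tau+\eta$, so $I_t(E)=0$ at these thresholds.

\subsection*{Proof of Proposition~\ref{prop:few}}
Here $b>x_{K-1}$. Put $t'=x_{K-1}+\eta$, so that $n(b-t')=\eta>0$. Every exceptional $t$ is below $t'$ by \eqref{eq:window}, so the right side of \eqref{eq:slack} is negative. Thus $Q(q)$ dominates every $E\in\EE$.

Under the zero schedule, costly sellers stay because $\kappa_1\Cmin\geq\rho\DD$. Any cheap seller below the top has $x_a<t'$. Therefore
\[
 m_K(\mu_K-t')=n(b-t')-\E[(x_a-t')\ind\{\kappa\leq\kappa_0,\ Z<K\}]>0 .
\]
It follows that $\mu_K>x_{K-1}+\eta\geq\mu_{K-1}+\eta$. By Lemma~\ref{lem:block}(i), $K-1\notin J$, so all cheap sellers display $K$. The system is $Q(q)$, which is ordered because $b>x_{K-1}$.

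\subsection*{Proof of Theorem~\ref{thm:tails}}
We bound the top bonus from below by one quarantine system and all of $\EE$ from above by another. We then compare the two. The converse uses a threshold just above the lowest posterior.

\paragraph{A lower bound for the top bonus.}
Let $T$ be any equilibrium of $\Delta_\rho$. Suppose a seller with origin $a$ chooses $k$, where $a<k<K$. Comparing $k$ with $a$ gives $\kappa\leq\rho\DD/\Cmin$. Comparing $k$ with $K$ gives $\kappa\Cmax\geq V_K-V_k>\Delta_\rho-\rho\DD$, that is, $\kappa>\rho\DD/\Cmin$. So no rating below the top receives inflow.

Put $M=\DD(2+\Cmax/\Cmin)/\Cmin$ and $s'=S(M\rho)$. Sellers with $\kappa>M\rho$ stay honest, so each rating $a<K$ has credibility $x_a$ and mass at least $s'f_a$. Randomly relabeling the excess mass as $K$ produces $Q(1-s')$. Hence
\begin{equation}\label{eq:lower}
 I_t(T)\geq I_t(Q(1-s'))\qquad\text{for all }t .
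\end{equation}

\paragraph{An upper bound for all schedules.}
Define
\[
 t_0=\frac{x_1+\pi}2,\qquad t_1=\frac{\max\{x_{K-2},\pi\}+x_{K-1}}2,\qquad
 c=\min\{f_1(t_0-x_1),\,f_{K-1}(x_{K-1}-t_1)\}>0 .
\]
For every $\sigma\in(0,1)$,
\begin{equation}\label{eq:floor}
 I_t(Q(1-\sigma))\geq c\,\sigma\qquad\text{for }t\in[t_0,t_1].
\end{equation}
To see this, use rating $1$ when $t\leq\pi$ and rating $K-1$ when $t\geq\pi$.

Fix $\eta>0$ with $\eta\leq\gamma/2$ and $\max\{x_{K-2},\pi\}+\eta<t_1$. Since $\gamma\leq\pi-x_1$, also $\pi-\eta\geq t_0$. Put $\delta=\omega(\eta)/\Cmax<M$ and $\kappa_0=\delta\rho$, which is $\eta$-small. Then $s=S(\delta\rho)\geq s'$, and $s\to0$ as $\rho\to\infty$. Equation \eqref{eq:ceiling} gives $\tau-\pi\leq s/q$, and likewise $b-\pi\leq s/q$. For large $\rho$ we thus have $\tau+\eta\leq t_1$ and $b\leq t_1$.

By \eqref{eq:window}, every exceptional threshold then lies in $[t_0,t_1]$. Combining \eqref{eq:relative}, Lemma~\ref{lem:block}(iii), and \eqref{eq:floor},
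\begin{equation}\label{eq:upper}
 I_t(E)\leq\Bigl(1+\frac{2\eta}{\gamma c}\Bigr)I_t(Q(1-s))\qquad\text{for all }t\text{ and all }E\in\EE .
\end{equation}

\paragraph{Part (i).}
For large $\rho$, every $E\in\EE$ has $\mu_K\leq\tau+\eta\leq t_1$. For $t\in[t_1,x_{K-1})$, inequality \eqref{eq:lower} gives $I_t(T)\geq s'f_{K-1}(x_{K-1}-t)>0$. The argument for Theorem~\ref{thm:optimal}(iii)--(iv) now applies, with $T$ in place of $Q(q)$ and $t_1$ in place of $\tau+\eta$.

\paragraph{Part (ii).}
Write $H(\sigma,t)=I_t(Q(1-\sigma))/\sigma$. For $t\leq\pi$, this equals $\sum_{a<K}f_a(t-x_a)_+$ and does not depend on $\sigma$. For $t>\pi$,
\[
 H(\sigma,t)=\sum_{a<K}f_a(x_a-t)_++\Bigl(F-\frac{1-\sigma}{\sigma}(t-\pi)\Bigr)_+,\qquad F=f_K(x_K-t)\leq1 .
\]
Put $u=(1-s)/s$, $u'=(1-s')/s'$, and $y=u/u'\in(0,1]$. For $t\geq b$, the last term vanishes at both $s$ and $s'$. For $\pi<t<b$, it is positive at $s$, and
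\[
 (F-u'(t-\pi))_+\geq y(F-u'(t-\pi))=F-u(t-\pi)-(1-y)F .
\]
On this interval, $H(s,t)\leq H(s',t)+1-y$, and $H(s',t)\geq c$ by \eqref{eq:floor}. So $H(s,t)\leq[1+(1-y)/c]H(s',t)$ for every $t$. With \eqref{eq:lower} and \eqref{eq:upper}, this yields, for all large $\rho$,
\begin{equation}\label{eq:effbound}
 e_{\rm top}(\rho)\geq\frac{S(M\rho)}{S(\delta\rho)}\Bigl(1+\frac{2\eta}{\gamma c}\Bigr)^{-1}\Bigl(1+\frac{1-y}{c}\Bigr)^{-1}.
\end{equation}
Under dominated variation, the first factor is bounded away from zero, and the last is at least $(1+1/c)^{-1}$. Under slow variation, the first factor tends to one, and so does $y=(s'/s)(1-s)/(1-s')$. Then $\liminf e_{\rm top}\geq[1+2\eta/(\gamma c)]^{-1}$. The constants $\gamma$ and $c$ do not depend on $\eta$, so letting $\eta\downarrow0$ proves the claim.

\paragraph{Part (iii).}
When $K=3$, condition \eqref{eq:R} reduces to Assumption~\ref{ass:good}. In general, \eqref{eq:R} allows us to choose $\hat\pi\in(\pi,1)$ close enough to $\pi$ that
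\[
 \lambda=\frac{[D(x_{K-1})-D(x_1)]/C(1,K-1)}{[D(\hat\pi)-D(x_1)]/C(1,2)}>1 .
\]
Put $z=\rho[D(\hat\pi)-D(x_1)]/C(1,2)$, and take $\eta<\hat\pi-\pi$ in the construction above. For large $\rho$, every $E\in\EE$ has $\mu_K\leq\tau+\eta\leq\hat\pi$.

Let $E^0$ be an equilibrium of the zero schedule. By (F3), all its posteriors are at most $\hat\pi$. A seller with $a=1$ and $\kappa>z$ therefore stays, so $m_1(E^0)\geq f_1S(z)$.

Now let $e(E)>0$. By part~(i), $\mu_{K-1}=x_{K-1}$, so $V_{K-1}-V_1\geq\rho[D(x_{K-1})-D(x_1)]$. A seller with $a=1$ stays only if $\kappa\geq\lambda z$, so $m_1(E)\leq f_1S(\lambda z)$.

By (F2), for $t$ slightly above $x_1$, both systems have $I_t=m_1(t-x_1)$. Hence $e(E)\leq m_1(E)/m_1(E^0)$, and for all large $\rho$,
\begin{equation}\label{eq:converse}
 e^*(\rho)\leq\frac{S(\lambda z)}{S(z)} .
\end{equation}
Since $z$ is a fixed positive multiple of $\rho$ and $\lambda>1$ is fixed, both conclusions follow.

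\subsection*{Proof of Proposition~\ref{prop:certificate}}
We show that a large inversion confines cheap sellers to ratings whose honest posteriors exceed the ceiling. We then compare threshold values. Put $p=s\underline f$. Every rating in $E$ has mass at least $p$. Ratings below $j$ receive no inflow, so the inverted pair $k<l$ has $l\in J$.

Suppose $x_j\leq\tau$. Costly sellers stay honest, so $v_{x_j}(J)=U(x_j)\geq0$. It follows that $\sum_{i\in J}m_i(x_j+\eta-\mu_i)\leq\eta$. Every rating has credibility at most $x_j+\eta$, by (F2) and Lemma~\ref{lem:block}(i). Each term in the sum is thus nonnegative, and $\mu_l\geq x_j+\eta-\eta/p$. This gives $\mu_k-\mu_l\leq\eta/p$, a contradiction. Hence $x_j>\tau$.

For $t\leq\tau$, the set $\{i:x_i>t\}$ now contains $J$ and has value exactly $U(t)$. Therefore $W_t(E)\geq U(t)$.

The set $A^*=\{i:x_i>\tau\}$ contains $l$ and has $v_\tau(A^*)=0$. Either $\mu_l<\tau-2\eta/p$, or else $\mu_k>\tau+2\eta/p$, in which case $k\in A^*$. The positive and negative terms of $v_\tau(A^*)$ have equal totals, so in both cases $W_\tau(E)>2\eta$. Since $W_t$ is nonincreasing and $1$-Lipschitz in $t$, we obtain $W_t(E)>\eta$ for all $t\leq\tau+\eta$.

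Let $E'\in\EE$ be ordered, and let $\mu'$ be the credibility of the lowest rating in its upper block. By Lemma~\ref{lem:block}, $\mu'\leq\tau$ and all posteriors in $E'$ are at most $\mu'+\eta$. For $t<\mu'$, the whole block is accepted, and \eqref{eq:Ubound} gives $W_t(E')\leq U(t)\leq W_t(E)$. For $\mu'\leq t\leq\tau+\eta$, we have $W_t(E')\leq\eta<W_t(E)$. For larger $t$, $W_t(E')=0$. Thus $E$ strictly dominates $E'$.

\subsection*{Proof of Corollary~\ref{cor:exposure}}
Adding a constant to a top bonus changes no choice. The equilibrium is therefore $Q(q)$, and total exposure is $N-n\Delta+n\Delta=N$. At an equilibrium of a credibility-linked rule, credibility is increasing, so the exposure schedule that sellers face is nondecreasing. That equilibrium is an ordered member of $\EE$, and Theorem~\ref{thm:optimal}(iv) applies.

\section{The role of single crossing}\label{app:sc}
\paragraph{The review technology.}
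In Section~\ref{sec:example}, $C(a,z)=(5-a)w(z)-1$ for $z>a$, where $w(z)=1/(5.05-z)$. For $a<a'<z<z'$, the increment $(5-a)[w(z')-w(z)]$ decreases in $a$. For $a<a'=z<z'$, using $(5-z)w(z)<1$,
\[
 (5-a)[w(z')-w(z)]\geq(5-z)w(z')-(5-z)w(z)>C(z,z').
\]
Assumption~\ref{ass:sc} therefore holds.

\paragraph{The assumption cannot be dropped.}
Let $K=3$. Single crossing fails exactly when $d=C(1,3)-C(1,2)<C(2,3)$. Suppose it fails, keep the other hypotheses of Theorem~\ref{thm:optimal}, and put $\kappa'=\kappa_0d/C(2,3)<\kappa_0$. Suppose also that $G(\kappa')<q$.

Let cheap sellers with $a=1$ display $3$, let sellers with $a=2$ display $3$ when $\kappa\leq\kappa'$, and let all others stay. Then $\mu_1=x_1$ and $\mu_2=x_2$. The top has credibility $\mu_3<b<x_2$, because it differs from the top of $Q(q)$ by the removal of sellers with posterior $x_2$. Choose the positive top bonus $\kappa_0d+\rho[D(x_2)-D(\mu_3)]$, so that $V_3-V_2=\kappa_0d$.

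These choices are optimal for almost all sellers. Those with $a=2$ have cutoff $\kappa'$. Cheap sellers with $a=1$ prefer $3$ to $2$. They also prefer $3$ to $1$, because $\eta_q<x_2-x_1$ implies $\rho[D(x_2)-D(x_1)]\geq\kappa_0\Cmax$. Costly sellers stay, because $V_3-V_1\leq\kappa_0\Cmax+\rho\DD\leq\kappa_1\Cmin$ by \eqref{eq:range}.

In this equilibrium, rating $2$ has credibility $x_2$ and mass greater than $sf_2$. It gives a strictly higher $I_t$ than $Q(q)$ for $b<t<x_2$. Thus Theorem~\ref{thm:optimal}(ii) fails, although the better system is again an inverted equilibrium of a top bonus.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.
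\item Chen, Y. (2011). Perturbed communication games with honest senders and naive receivers. \emph{Journal of Economic Theory} 146.
\item Frankel, A., and N. Kartik (2019). Muddled information. \emph{Journal of Political Economy} 127.
\item Frankel, A., and N. Kartik (2022). Improving information from manipulable data. \emph{Journal of the European Economic Association} 20.
\item Glazer, J., H. Herrera, and M. Perry (2021). Fake reviews. \emph{Economic Journal} 131.
\item Jindapon, P., and C. Oyarzun (2013). Persuasive communication when the sender's incentives are uncertain. \emph{Journal of Economic Behavior and Organization} 95.
\item Knapp, B. (2021). Fake reviews and naive consumers. University of Vienna, Department of Economics Working Paper 2102.
\item Lam, W.-L. (2027). Capping untrusted evidence: Optimal scoring when some agents manipulate freely. arXiv:2612.49302.
\item Nguyen, V.-Q. (2026). Suspicious perfection: Rating rewards, credibility inversion, and information loss. arXiv:2608.24062.
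\item Perez-Richet, E., and V. Skreta (2022). Test design under falsification. \emph{Econometrica} 90.
\item Smirnov, A., and E. Starkov (2022). Bad news turned good: Reversal under censorship. \emph{American Economic Journal: Microeconomics} 14.
\end{list}

\end{document}
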